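\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,braket,booktabs,cite}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Near-optimal Single-erasure Entanglement-assisted Classical Codes in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-sharing attains the Singleton bound for entanglement-assisted classical communication (EACC) when the channel dimension $q$ may be chosen freely. This letter fixes $q\geq2$ and considers zero-error codes that correct one erasure in $n$ channel uses with $c\leq n$ shared pairs. If $M$ is the largest number of messages, we determine $q^{n+c}/M$ to within an additive $1+o(1)$ as $n\to\infty$, uniformly in $c$. We find its exact limit along suitable sequences approaching $q^2-q$ explicit values of $c/n$. For qubits, joint encoding carries at least $4/3-o(1)$ times as many messages as separate encoding for $1\leq c\leq(1/2-o(1))n$, and the factor $4/3$ is optimal at the upper end of this range. For every $q$, joint encoding is strictly better than separate encoding whenever $1\leq c\leq n-4\sqrt n$.
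\end{abstract}

\section{Introduction}
An $[n,k,d;c]_q$ entanglement-assisted classical communication (EACC) code \cite{PG} carries one of $q^k$ messages in $n$ qudits of dimension $q$. The sender and the receiver hold $c\leq n$ maximally entangled qudit pairs beforehand, and the message must survive the loss of any $d-1$ transmitted qudits. Every such code obeys the EACC Singleton bound \cite{PG,MW},
\begin{align}\label{eq:singleton}
k\leq(1+c/n)(n-d+1).
\end{align}
Yao, Prasad, Grassl, Jafar and Sun \cite{YPGJS}, building on \cite{SJ}, show that space-sharing attains \eqref{eq:singleton} for suitable $q$. They also prove that if each qudit is prepared by a separate encoder holding at most one of the pairs, as in the codes of \cite{PG}, then
\begin{align}\label{eq:separate}
k\leq\max\{n+c-2d+2,\ n-d+1\}.
\end{align}
They leave open how close to \eqref{eq:singleton} one can come with smaller $q$. Space-sharing runs several smaller qudits side by side within each channel use, so it offers nothing for qubits or qutrits. We know of no earlier qubit code that exceeds \eqref{eq:separate}.

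In this letter we fix an arbitrary $q\geq2$ and take $d=2$. At any larger fixed distance, the gap to \eqref{eq:singleton} diverges with $n$ (Section~\ref{sec:saturation}). Write $q^k=q^{n+c}/R$. Then \eqref{eq:singleton} says that $R\geq q^{1+c/n}$, and \eqref{eq:separate} says that separate encoders need $R\geq q^2$ when $c\geq1$. We first show that, for large $n$, the smallest possible $R$ is within $1+o(1)$ of a piecewise linear interpolation of $q^{1+c/n}$. Our codes are asymptotically optimal just below each positive value of $c/n$ at which this interpolation is an integer. We then give explicit codes that exceed \eqref{eq:separate} for every $q$ whenever $1\leq c\leq n-4\sqrt n$. Finally, a stronger converse for qubits shows that the interpolation is not always the exact answer.

The construction combines hybrid quantum-classical codes \cite{GLZ,NK}, generalized concatenation \cite{GSSSZ} and superdense coding \cite{BW}. The message selects which qudits carry the entanglement. A single parity check, whose modulus need not be a power of $q$, protects this selection together with the data.

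\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and identify $\mathbb{Z}_q$ with $\{0,\dots,q-1\}$. Entropies $H(\cdot)$ are von Neumann entropies in base $q$. An operator is \emph{local} if it acts on one transmitted qudit and as the identity on all other systems. In particular, the identity is local. For strings of a given length $b$ and $a\in\mathbb{Z}_q$, define the \emph{slice}
\begin{align}
S_a=\{x\in\mathbb{Z}_q^b\colon x_1+\dots+x_b=a\}.
\end{align}
Distinct strings in a slice differ in at least two places. Hence, if $E$ is local and acts on qudit $i$ by the matrix $e$, then
\begin{align}\label{eq:slice}
\bra{x}E\ket{x'}=\delta_{x,x'}\,e_{x_i,x_i}\qquad\text{for }x,x'\in S_a.
\end{align}

\subsection{EACC at a Fixed Channel Dimension}
We use the model of \cite{YPGJS}, with $n\geq2$ and $0\leq c\leq n$. Alice and Bob share a maximally entangled state of two systems $A,B$ of dimension $q^c$.

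\noindent{\bf Encoding:} To send $m$, Alice applies to $A$ a quantum channel that depends on $m$ and outputs $n$ qudits $Q=Q_1\cdots Q_n$. Let $\sigma_m$ be the resulting state of $QB$. Its marginal on $B$ is maximally mixed.

\noindent{\bf Decoding:} A set $\mathcal{E}$ of $d-1$ transmitted qudits is erased. Bob learns $\mathcal{E}$ and must identify $m$ with certainty from $B$ and the remaining qudits.

Decoding is possible exactly when, for every $\mathcal{E}$, the states $\Tr_{\mathcal{E}}\sigma_m$ have mutually orthogonal supports. The support of $\Tr_{\mathcal{E}}\sigma_m$ is spanned by the vectors $\bra{x}_{\mathcal{E}}\ket{\psi}$ with $\psi$ in the support of $\sigma_m$. An equivalent condition is therefore
\begin{align}\label{eq:decodable}
\bra{\psi}E\ket{\psi'}=0
\end{align}
whenever $\psi,\psi'$ lie in the supports of $\sigma_m,\sigma_{m'}$ with $m\neq m'$, and $E$ acts on $d-1$ transmitted qudits.

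Let $M_q(n,c)$ be the largest number of messages for $d=2$, and define the \emph{redundancy factor}
\begin{align}
R_q(n,c)=q^{n+c}/M_q(n,c).
\end{align}
A classical parity check gives $R_q(n,0)=q$. For $c\geq1$, superdense coding turns $c$ positions into $q^2$-ary symbols, and a parity check modulo $q^2$ gives $R_q(n,c)\leq q^2$. This code has separate encoders and meets \eqref{eq:separate}.

\begin{remark}
For $c\geq1$ and $d=2$, bound \eqref{eq:singleton} gives $k<n+c-1$. A code can thus exceed \eqref{eq:separate} only if $k$ is not an integer. For prime $q$ this rules out all additive codes.
\end{remark}

\section{The Largest Codes for One Erasure}
Let $f_q$ be the function on $[0,\infty)$ that satisfies
\begin{align}
f_q(\log_q s)=qs,\qquad s=1,2,3,\dots,
\end{align}
and is linear between consecutive points $\log_q s$. It is convex and strictly increasing. Moreover, $f_q(\gamma)\geq q^{1+\gamma}$, with equality exactly when $q^\gamma$ is an integer. For qubits, $f_2(\gamma)=2+2\gamma$ on $[0,1]$.

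\begin{theorem}\label{thm:main}
For every integer $q\geq2$ there are positive numbers $\epsilon_n\to0$ such that, for all $n\geq2$ and $0\leq c\leq n$, the single-erasure redundancy factor satisfies
\begin{align}\label{eq:main}
f_q(c/n)\leq R_q(n,c)\leq\lceil f_q(c/n)+\epsilon_n\rceil+\epsilon_n.
\end{align}
\end{theorem}

The two sides differ by at most $1+2\epsilon_n$, so \eqref{eq:main} determines $M_q(n,c)$ to within a factor $1+1/q+o(1)$. For an integer $N$ with $q<N\leq q^2$, define $\gamma_N$ by $f_q(\gamma_N)=N$. For large $n$, let $c_n$ be the largest $c$ with $f_q(c/n)\leq N-\epsilon_n$. Then the two sides meet asymptotically:
\begin{align}\label{eq:exact}
c_n/n\to\gamma_N\quad\text{and}\quad R_q(n,c_n)\to N.
\end{align}
Table~\ref{tab:values} lists the cases $q=2,3$ with $N<q^2$. A small code shows the main idea of the proof.

\begin{table}[t]
\centering
\caption{Redundancy factors along the sequences \eqref{eq:exact}}
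\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$q$ & $\lim c_n/n$ & Bound \eqref{eq:singleton} & Optimum & Separate encoders\\
\midrule
2 & 0.500 & 2.83 & 3 & 4\\
3 & 0.210 & 3.78 & 4 & 9\\
3 & 0.421 & 4.76 & 5 & 9\\
3 & 0.631 & 6 & 6 & 9\\
3 & 0.754 & 6.87 & 7 & 9\\
3 & 0.877 & 7.86 & 8 & 9\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example}\label{sec:example}
We construct an $[8,\log_2320,2;2]_2$ code. With these $n$, $d$ and $c$, separate qubit encoders carry at most $256$ messages.

Split the space of four qubits into three orthogonal parts, labeled $0,1,2$. Part $0$ is spanned by the eight strings of odd weight. Parts $1$ and $2$ are, respectively,
\begin{align}
\mathcal{V}_{\pm}=\operatorname{span}\{\ket{x}\pm\ket{\bar x}\colon x\text{ has even weight}\},
\end{align}
where $\bar x$ is the complement of $x$. Each $\mathcal{V}_\pm$ is a four-dimensional quantum code that corrects one erasure \cite{Rains}. We use part $0$ only for basis states, which are protected by their parity.

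Take two such blocks and require the labels to sum to $1$ modulo $3$. This allows the subspaces
\begin{align}
\ket{x}\otimes\mathcal{V}_+,\qquad\mathcal{V}_+\otimes\ket{x},\qquad\mathcal{V}_-\otimes\mathcal{V}_-,
\end{align}
where $x$ has odd weight. Cutting the last one into four orthogonal pieces gives $8+8+4=20$ subspaces of dimension four. Alice applies one of the $16$ Pauli operators to her two qubits $A$ and embeds them in one of these subspaces. She thus has $320$ choices.

If a qubit is erased, Bob measures the label of the intact block, which does not disturb the state. The check modulo $3$ gives him the label of the damaged block, and he repairs that block with the corresponding classical or quantum decoder. He then identifies the subspace, undoes the embedding and measures $AB$ in the Bell basis.

With many blocks, the same check keeps about a third of the Hilbert space, and about half of the blocks are typically quantum codes. Since a quantum block of even length $b$ holds $b-2$ qubits, long blocks leave room for almost $n/2$ pairs. This is the case $q=2$, $N=3$ of \eqref{eq:exact}.

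\subsection{Proof of Theorem \ref{thm:main}: Achievability}
A \emph{hybrid code} is a family $\mathcal{F}$ of nonzero subspaces of $(\mathbb{C}^q)^{\otimes n}$, called inner codes, whose projectors satisfy
\begin{align}\label{eq:hybrid}
P_{\mathcal{V}}EP_{\mathcal{V}'}=\delta_{\mathcal{V},\mathcal{V}'}\,\lambda_{\mathcal{V}}(E)P_{\mathcal{V}}
\end{align}
for all local $E$, with scalars $\lambda_{\mathcal{V}}(E)$. This is the distance-two condition of \cite{GLZ,NK}, except that we allow the inner codes to have different dimensions. We also allow $\mathcal{F}$ to be empty. The first two lemmas adapt superdense coding and generalized concatenation to such families.

\begin{lemma}\label{lem:dense}
For every hybrid code $\mathcal{F}$ of length $n$,
\begin{align}
M_q(n,c)\geq q^c\sum_{\mathcal{V}\in\mathcal{F}\colon\dim\mathcal{V}\geq q^c}\dim\mathcal{V}.
\end{align}
\end{lemma}
\begin{proof}
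Let $D=q^c$. For an inner code of dimension $K\geq D$, choose an orthonormal basis $(\xi_j)_{j\in\mathbb{Z}_K}$. Define $KD$ isometric encoders, indexed by $u\in\mathbb{Z}_K$ and $v\in\mathbb{Z}_D$, by
\begin{align}
W_{u,v}\ket{j}=e^{2\pi\mathrm{i}vj/D}\ket{\xi_{j+u}},\qquad0\leq j<D.
\end{align}
They are orthogonal in the trace inner product. For the codewords produced by distinct encoders $W,W'$, the left side of \eqref{eq:decodable} is $\Tr(W^\dagger EW')/D$. By \eqref{eq:hybrid}, this is zero if they use different inner codes, and is $\lambda_{\mathcal{V}}(E)\Tr(W^\dagger W')/D=0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:concat}
Divide the qudits into blocks. On each block, take labeled hybrid codes with mutually orthogonal spans. For a word $y$ of labels, let $\mathcal{F}_y$ consist of all tensor products of inner codes with those labels. Then $\mathcal{F}_y$ is a hybrid code. If $y,y'$ differ in at least two places, every local operator has zero matrix elements between the spans of $\mathcal{F}_y$ and $\mathcal{F}_{y'}$.
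\end{lemma}
\begin{proof}
Condition \eqref{eq:hybrid} for $\mathcal{F}_y$ is the tensor product of the conditions on the blocks. For the second claim, a local operator acts as the identity on some block where $y,y'$ differ, and the two spans on that block are orthogonal.
\end{proof}

We need to split the space of one block into $N$ hybrid codes with large inner codes. An \emph{$r$-diagonal} is a set of $r$ strings in $\mathbb{Z}_q^b$, any two of which differ in every coordinate. Its \emph{box} is $(\Lambda_1,\dots,\Lambda_b)$, where $\Lambda_i$ is the set of its symbols in coordinate $i$. The pairs $\{x,\bar x\}$ in the example are $2$-diagonals with a common box. In general, we will cover most of a slice by diagonals that share few boxes, even when $r$ does not divide $q$.

We use Pippenger's matching theorem \cite{PS} in the following form. For every $r\geq2$ and $\epsilon>0$ there is $\delta\in(0,1)$ with this property. Suppose that an $r$-uniform hypergraph has sufficiently many vertices, that all degrees lie in $[(1-\delta)\Delta,(1+\delta)\Delta]$ for some $\Delta>0$, and that any two vertices lie in at most $\delta\Delta$ common edges. Then some set of disjoint edges covers all but at most an $\epsilon$ fraction of the vertices.

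\begin{lemma}\label{lem:diagonals}
Fix $q\geq2$ and $\epsilon\in(0,1/2)$, and let $b$ be a sufficiently large multiple of $q!$. For all $a\in\mathbb{Z}_q$ and $r\in[q]$, there are disjoint $r$-diagonals in $S_a$ that cover at least $(1-2\epsilon)q^{b-1}$ strings, such that every box that occurs is the box of at least $r^bq^{-\epsilon b}$ of them.
\end{lemma}
\begin{proof}
For $r=1$, take all singletons. For $r=q$, take the $q^{b-2}$ orbits of $x\mapsto x+(1,\dots,1)$ in $S_a$, which all have the same box.

Let $1<r<q$. Let $U\subseteq\{0,\dots,r-1\}^b$ consist of the strings in which every symbol occurs $b/r$ times. It is the largest of at most $(b+1)^r$ type classes, so $|U|\geq r^b/(b+1)^r$. Write $u^{(h)}$ for the string obtained by adding $h$ modulo $r$ to every coordinate of $u$. The sets $\{u^{(h)}\colon0\leq h<r\}$ partition $U$ into $r$-diagonals. As a subset of $\mathbb{Z}_q^b$, the set $U$ lies in a single slice $S_{a_0}$.

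Choose $Z\subseteq S_{a-a_0}$ by including each string independently with probability $p=b^2/|U|$. Form a hypergraph on $S_a$ whose edges are the translates of these diagonals by the strings $z\in Z$. Since $r<q$, the box of an edge determines $z$, so no edge is repeated. The edges through $x$ correspond to the strings $u\in U$ with $x-u\in Z$. Each degree is thus binomial with mean $b^2$. By the Chernoff bound, all degrees lie within $\delta b^2$ of $b^2$, except with probability at most $2q^be^{-\delta^2b^2/3}$.

Suppose that the edge through $x$ corresponding to $u$ also contains $x'\neq x$. Then $x'-x=u^{(h)}-u$ for some $h\in[r-1]$. Coordinate $i$ of this difference is $h$ if $u_i<r-h$, and is $h-r$ otherwise. These two values are distinct modulo $q$. Given $x'-x$ and $h$, each $u_i$ therefore has at most $r-1$ possible values. So there are at most $r(r-1)^b$ candidates for $u$, and the probability that $x,x'$ lie in $b$ or more common edges is at most
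\begin{align}
\big(pr(r-1)^b\big)^b=o(q^{-2b}),
\end{align}
because $pr(r-1)^b\to0$. By a union bound, for large $b$ some $Z$ satisfies the hypotheses of the matching theorem with $\Delta=b^2$. Take disjoint edges covering at least $(1-\epsilon)q^{b-1}$ strings.

Summing the degrees gives $|Z||U|\leq2b^2q^{b-1}$. Discard the chosen edges whose box occurs fewer than $r^bq^{-\epsilon b}$ times. This uncovers at most
\begin{align}
|Z|\,r^{b+1}q^{-\epsilon b}\leq2rb^2(b+1)^rq^{-\epsilon b}\,q^{b-1}
\end{align}
strings, which is at most $\epsilon q^{b-1}$ for large $b$.
\end{proof}

Now fix an integer $N$ with $q<N\leq q^2$, and let $\epsilon$ and $b$ be as in Lemma~\ref{lem:diagonals}. Choose $r_a\in\{\lfloor N/q\rfloor,\lceil N/q\rceil\}$ for $a\in\mathbb{Z}_q$ with $\sum_ar_a=N$. By the definition of $f_q$,
\begin{align}\label{eq:gammaN}
\frac1q\sum_a\log_qr_a=\gamma_N.
\end{align}

\noindent{\bf One block:} Apply Lemma~\ref{lem:diagonals} to each $S_a$ with $r=r_a$. Order each chosen diagonal as $T=(x^0,\dots,x^{r_a-1})$ and put
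\begin{align}\label{eq:fourier}
\ket{T,v}=\frac1{\sqrt{r_a}}\sum_{h=0}^{r_a-1}e^{2\pi\mathrm{i}vh/r_a}\ket{x^h},\qquad v\in\mathbb{Z}_{r_a}.
\end{align}
The family with label $(a,v)$ has one inner code for each box that occurs in $S_a$, spanned by the vectors $\ket{T,v}$ with that box. Each uncovered string of $S_a$ is added to the family $(a,0)$ as a one-dimensional inner code.

The basis vectors used in one family have disjoint supports within one slice. By \eqref{eq:slice}, a local operator $E$ has no off-diagonal entries between them, and
\begin{align}\label{eq:box}
\bra{T,v}E\ket{T,v}=\frac1{r_a}\sum_{s\in\Lambda_i}e_{s,s}
\end{align}
depends only on the box of $T$. Each family is therefore a hybrid code. There are $N$ families, and their spans decompose $(\mathbb{C}^q)^{\otimes b}$ orthogonally. Relabel them by $\mathbb{Z}_N$.

Draw an inner code $\mathcal{V}$ from the union of the families with probability $\dim\mathcal{V}/q^b$. It lies in each slice with probability $1/q$. Given the slice $S_a$, its dimension is at least $r_a^bq^{-\epsilon b}$ with probability at least $1-2\epsilon$. Hence \eqref{eq:gammaN} gives
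\begin{align}\label{eq:mean}
\mathbb{E}\log_q\dim\mathcal{V}\geq(\gamma_N-3\epsilon)b.
\end{align}

\noindent{\bf Many blocks:} Use $\lfloor n/b\rfloor$ such blocks. Treat each remaining qudit as a block whose family with label $y$ is the single line spanned by $\ket{y}$ for $0\leq y<q$, and is empty for the other labels. The tensor products of inner codes decompose $(\mathbb{C}^q)^{\otimes n}$ orthogonally. If a product is drawn with probability proportional to its dimension, its factors are independent. By \eqref{eq:mean} and the weak law of large numbers, for large $n$ the products of dimension at least $q^{(\gamma_N-4\epsilon)n}$ have total dimension at least $(1-\epsilon)q^n$.

Sort these products by the sum of their labels modulo $N$. Some class has total dimension at least $(1-\epsilon)q^n/N$. Distinct words with the same sum differ in at least two places, so this class is a hybrid code by Lemma~\ref{lem:concat}. Lemma~\ref{lem:dense} now gives, for all large $n$,
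\begin{align}\label{eq:achieve}
R_q(n,c)\leq\frac{N}{1-\epsilon}\qquad\text{if }c\leq(\gamma_N-4\epsilon)n.
\end{align}

Finally, fix $\eta>0$ and put $N=\lceil f_q(c/n)+\eta\rceil>q$. If $N>q^2$, then $R_q(n,c)\leq q^2<N$. Otherwise $f_q(c/n)\leq N-\eta$, so \eqref{eq:achieve}, with $\epsilon$ small in terms of $q$ and $\eta$, gives $R_q(n,c)\leq N+\eta$ for large $n$. This is uniform in $c$, since only finitely many $N$ occur. Letting $\eta$ decrease to zero slowly enough with $n$ proves the upper bound in \eqref{eq:main}. For the finitely many remaining $n$, take $\epsilon_n=q^2$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:main}: Converse}
We combine a dimension count with strong subadditivity, which is also the basis of \eqref{eq:singleton} in \cite{MW}. Consider a code with $M$ messages, and let $r_{m,i}$ be the rank of $\Tr_{Q_i}\sigma_m$. Purify $\sigma_m$ by a system $F$. The state of $Q_iF$ then has rank $r_{m,i}$, so
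\begin{align}
c&=H(B)=H(QF)\leq H(F)+\sum_iH(Q_i|F)\notag\\
&\leq\sum_iH(Q_iF)\leq\sum_i\log_qr_{m,i}.\label{eq:ranks}
\end{align}
It follows that
\begin{align}
q^{n+c}&\geq\sum_m\frac1n\sum_iq\,r_{m,i}\label{eq:c1}\\
&=\sum_m\frac1n\sum_if_q(\log_qr_{m,i})\label{eq:c2}\\
&\geq\sum_mf_q\Big(\frac1n\sum_i\log_qr_{m,i}\Big)\label{eq:c3}\\
&\geq Mf_q(c/n).\label{eq:c4}
\end{align}
Step \eqref{eq:c1} holds because, for each $i$, the states $\Tr_{Q_i}\sigma_m$ have orthogonal supports in a space of dimension $q^{n+c-1}$. Step \eqref{eq:c2} uses the fact that ranks are positive integers. Step \eqref{eq:c3} is Jensen's inequality, and step \eqref{eq:c4} uses \eqref{eq:ranks}.\hfill\qed

\subsection{Asymptotic saturation with fixed $q$}\label{sec:saturation}
Theorem~\ref{thm:main} identifies when the Singleton bound can be approached with $q$ and $d$ fixed.

\begin{corollary}
Fix $q\geq2$, $d\geq2$ and $\gamma\in[0,1]$. There is a sequence of $[n,k,d;c]_q$ codes with $n\to\infty$, $c/n\to\gamma$ and
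\begin{align}\label{eq:gap}
(1+c/n)(n-d+1)-k\to0
\end{align}
if and only if $d=2$ and $q^\gamma$ is an integer.
\end{corollary}
\begin{proof}
For $d=2$, the smallest possible gap in \eqref{eq:gap} is $\log_q\big(R_q(n,c)/q^{1+c/n}\big)$. If $q^\gamma$ is not an integer, then $f_q(\gamma)>q^{1+\gamma}$ and the gap stays away from zero. If $q^\gamma=s\geq2$ is an integer, use \eqref{eq:exact} with $N=qs$. If $\gamma=0$, take $c=0$.

For $d\geq3$ we use sphere packing. Choose $\psi_m\neq0$ in the support of $\sigma_m$. By \eqref{eq:decodable}, the spaces $\operatorname{span}\{E\psi_m\colon E\text{ local}\}$ are mutually orthogonal. Let $x\in\mathbb{Z}_q^n$ be the lexicographically largest string that occurs in $\psi_m$. Applying $\ket{a}\bra{x_i}$ to $Q_i$ gives a vector whose largest string is $x$ with $x_i$ replaced by $a$. Each space thus has dimension at least $1+n(q-1)$, and $k\leq n+c-\log_q(1+n(q-1))$. The right side of \eqref{eq:singleton} is at least $n+c-2(d-1)$, so the gap diverges.
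\end{proof}

For example, qutrit codes with $d=2$ come within $o(1)$ dits of \eqref{eq:singleton} along a sequence with $c/n\to\log_32$.

\section{Exceeding the Bound for Separate Encoders}
Theorem~\ref{thm:main} improves on $R=q^2$ only for $c/n<\gamma_{q^2-1}$, which for qubits means $c<n/2$. The next theorem gives explicit improvements at finite length, for nearly the whole range of $c$.

\begin{theorem}\label{thm:strict}
Let $q\geq2$, $t\geq2$, and let $b\geq4$ be even. If $n\geq tb$ and $1\leq c\leq(t-1)(b-2)$, then
\begin{align}\label{eq:strict}
M_q(n,c)\geq q^{n+c-2}+(q-1)q^{n+c-2t}.
\end{align}
In particular, for every $q\geq2$ and $1\leq c\leq n-4\sqrt n$, some $[n,k,2;c]_q$ code exceeds \eqref{eq:separate}.
\end{theorem}

The outer code in the proof adapts the rule, based on the last nonzero coordinate, that is used in \cite[Proposition~2.1]{AFGK} to build large subgraphs of Hamming graphs with maximum degree one. The existence of such subgraphs for every alphabet of size at least three is due to \cite{Tandya}.

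\begin{proof}
Divide the qudits into $t$ blocks of length at least $b$. In each block, let $z=(1,-1,\dots,1,-1,0,\dots,0)$ have $b$ nonzero entries. The map $x\mapsto x+z$ preserves slices and has orbits of size $q$. For $a,v\in\mathbb{Z}_q$, take the vectors $\sum_he^{2\pi\mathrm{i}vh/q}\ket{x+hz}$, one for each orbit in $S_a$, and group them by their symbols outside the first $b$ places. As in \eqref{eq:box}, the groups span the inner codes of a hybrid code, each of dimension $q^{b-2}$. These $q^2$ hybrid codes split the space of the block into orthogonal parts of equal dimension. Label them by $0,\dots,q^2-1$ so that the labels in $[q]$ belong to $S_0$.

For a nonzero word $y$ of $t$ labels, let $j(y)$ be its last nonzero position. Let $Y$ be the set of nonzero words with
\begin{align}\label{eq:Y}
y_1+\dots+y_t\equiv\min\{y_{j(y)},q\}\pmod{q^2}.
\end{align}
It contains $q$ words with $j(y)=1$, and $(q^2-1)q^{2(j-2)}$ words with $j(y)=j\geq2$. Thus $|Y|=q^{2t-2}+q-1$. The words with $y_{j(y)}\in[q]$ fall into \emph{bundles} of size $q$, obtained by letting that entry range over $[q]$.

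We claim that if $y,y'\in Y$ differ in only one position $\ell$, then they lie in one bundle. Suppose first that $j(y)=j(y')$. Then \eqref{eq:Y} forces $\ell=j(y)$ and $y_\ell-\min\{y_\ell,q\}=y'_\ell-\min\{y'_\ell,q\}$, so both entries lie in $[q]$. Otherwise we may assume $j(y)<j(y')=\ell$, so that $y_\ell=0$. Subtracting the two instances of \eqref{eq:Y} gives
\begin{align}
y'_\ell-\min\{y'_\ell,q\}+\min\{y_{j(y)},q\}\equiv0\pmod{q^2}.
\end{align}
The left side lies between $1$ and $q^2-1$, a contradiction.

Take the hybrid codes $\mathcal{F}_y$, $y\in Y$, of Lemma~\ref{lem:concat}. Replace the $q$ codes of each bundle by a single product code, which uses the lines spanned by $\ket{x}$, $x\in S_0$, in block $j(y)$ and is unchanged in the other blocks. By \eqref{eq:slice} this is a hybrid code, and its span is that of the bundle. By the claim and Lemma~\ref{lem:concat}, the union of the resulting codes is a hybrid code. Its span has dimension $|Y|q^{n-2t}$, and every inner code has dimension at least $q^{(t-1)(b-2)}\geq q^c$. Lemma~\ref{lem:dense} gives \eqref{eq:strict}.

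For the last statement, take $t=\lfloor\sqrt n/2\rfloor+1$ and $b=2\lfloor n/(2t)\rfloor$. Then
\begin{align}
(t-1)(b-2)\geq n-n/t-4(t-1)\geq n-4\sqrt n\geq c.
\end{align}
Since $c\geq1$, this also ensures that $t\geq2$ and $b\geq4$.
\end{proof}

\section{A Stronger Converse for Qubits}
One might expect the lower bound in \eqref{eq:main} to be asymptotically tight at every value of $c/n$. This is false.

\begin{theorem}\label{thm:qubit}
For all $n\geq2$ and $0\leq c\leq n$, with $\gamma=c/n$,
\begin{align}
R_2(n,c)\geq\frac{4(1+3\gamma)}{2+3\gamma}=f_2(\gamma)+\frac{2\gamma(1-3\gamma)}{2+3\gamma}.
\end{align}
\end{theorem}

The extra term is positive for $0<\gamma<1/3$. It comes from comparing the erasures of two different qubits.

\begin{lemma}\label{lem:two}
Let $\mathcal{K}$ be a finite-dimensional Hilbert space. Let $\psi_m\in\mathbb{C}^2\otimes\mathbb{C}^2\otimes\mathcal{K}$ be nonzero vectors with $\bra{\psi_m}E\ket{\psi_{m'}}=0$ whenever $m\neq m'$ and $E$ acts on one of the two qubits. For $j\in\{0,1\}$, let $M_j$ count the vectors in which exactly $j$ of the two qubits have a marginal of rank two. Then $M_0/2+M_1\leq\dim\mathcal{K}$.
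\end{lemma}
\begin{proof}
Discard the vectors that are not counted, and suppose first that $M_0=0$. There are then $L_1$ vectors $\alpha\otimes\phi$, with $\alpha$ a state of the first qubit, and $L_2$ vectors $\beta\otimes\xi$, with $\beta$ a state of the second, where $L_1+L_2=M_1$. Each has a two-dimensional support in $\mathcal{K}$. Let $\mathcal{K}_1$ and $\mathcal{K}_2$ be the sums of these supports for the two kinds.

Letting $E$ range over the operators on the second qubit gives two facts. First, the supports of $\alpha\otimes\phi$ and $\alpha'\otimes\phi'$ are orthogonal unless $\alpha\perp\alpha'$. Second, the support of $\alpha\otimes\phi$ is orthogonal to the partial inner product $\braket{\alpha|\xi}\in\mathcal{K}$ for every vector $\beta\otimes\xi$ of the second kind.

Let $\mathcal{K}(\alpha)$ be the sum of the supports of the vectors whose first factor is proportional to $\alpha$. Let $\mathcal{I}_1$ be the sum of $\mathcal{K}(\alpha)\cap\mathcal{K}(\alpha^\perp)$ over unordered pairs of orthogonal directions. By the first fact,
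\begin{align}
\dim\mathcal{K}_1=2L_1-\dim\mathcal{I}_1.
\end{align}
By the second, $\mathcal{I}_1\perp\mathcal{K}_2$, because $\braket{\alpha|\xi}$ and $\braket{\alpha^\perp|\xi}$ span the support of $\beta\otimes\xi$. Define $\mathcal{I}_2$ symmetrically. Adding
\begin{align}
\dim\mathcal{I}_1+\dim\mathcal{K}_2&\leq\dim\mathcal{K},\\
\dim\mathcal{I}_2+\dim\mathcal{K}_1&\leq\dim\mathcal{K}
\end{align}
gives $L_1+L_2\leq\dim\mathcal{K}$.

For general $M_0$, let $\Theta\colon\alpha\mapsto\alpha^\perp$ be the antiunitary spin flip of a qubit, and let $J$ be a complex conjugation on $\mathcal{K}$. Work in $\mathcal{K}\oplus\mathcal{K}\oplus\mathbb{C}^{M_0}$, placing the given vectors in the first summand and their images under $\Theta\otimes\Theta\otimes J$ in the second. The hypothesis holds for this doubled family. Give each product vector $\alpha\otimes\beta\otimes\kappa$ its own basis vector $g$ of the third summand, and replace it and its image by
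\begin{align}
&\alpha\otimes(\beta\otimes\kappa+\beta^\perp\otimes g),\\
&\alpha^\perp\otimes(\beta^\perp\otimes J\kappa+\beta\otimes g).
\end{align}
The two added terms are orthogonal on both qubits, so the hypothesis still holds. Every vector now has exactly one qubit marginal of rank two. The first case gives $2(M_0+M_1)\leq2\dim\mathcal{K}+M_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qubit}]
If $r_{m,i}=1$ for some $i$, then $\sigma_m$ is a product of a state of $Q_i$ and a pure state. Replace the former by a pure state in its support. This preserves \eqref{eq:decodable} and the marginal on $B$. We may thus assume that each $\sigma_m$ is pure or has $r_{m,i}\geq2$ for all $i$.

Let $\theta_m$ be the fraction of positions with $r_{m,i}\geq2$. A pure codeword has $r_{m,i}\leq2$, so $\theta_m\geq\gamma$ by \eqref{eq:ranks}. The other codewords have $\theta_m=1$. From \eqref{eq:c1},
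\begin{align}\label{eq:one}
2^{n+c}\geq\sum_m(2+2\theta_m).
\end{align}
Apply Lemma~\ref{lem:two} to the pure codewords and a uniformly random pair of distinct positions, with $\mathcal{K}$ the space of $B$ and the other $n-2$ qubits. With $w=n\theta_m$, codeword $m$ contributes to $2M_0+4M_1$ an expected amount
\begin{align}
\frac{2(n-w)(n-w-1)+8w(n-w)}{n(n-1)},
\end{align}
which equals $(1-\theta_m)\big(2+6w/(n-1)\big)$. Hence
\begin{align}\label{eq:two}
2^{n+c}\geq\sum_m(1-\theta_m)(2+6\theta_m).
\end{align}
Average \eqref{eq:one} and \eqref{eq:two} with weights $(1+3\gamma)/(2+3\gamma)$ and $1/(2+3\gamma)$. The resulting summand is concave in $\theta_m$, and equals $4(1+3\gamma)/(2+3\gamma)$ at both $\theta_m=\gamma$ and $\theta_m=1$. It is therefore at least this value for every $m$.
\end{proof}

\section{Discussion}
For one erasure, joint encoding outperforms separate encoding in every dimension, including those too small for space-sharing. For fixed $q$ and large $n$, the optimal redundancy factor is now known to within $1+o(1)$, and its limit is known along the sequences \eqref{eq:exact}. The underlying hybrid codes may be of independent interest. The one in Section~\ref{sec:example} has length $8$ and total dimension $80$, whereas distance-two quantum codes on qubits \cite{Rains} and the distance-two hybrid family of \cite{NK} have total dimension at most $2^{n-2}$.

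Our constructions do not address $d\geq3$, and Lemma~\ref{lem:diagonals} is not explicit for $1<r<q$. We also have not determined the optimum between consecutive points $\gamma_N$. Already for qubits with one shared pair, we know only that the limit points of $R_2(n,1)$ lie in $[2,3]$. It would be interesting to decide whether the check modulo $3$ is optimal there too.

\end{document}
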